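# A short proof of finite termination for the ℓ₁ solution of linear inequalities

Claude

*Autonomous unpublished manuscript*

The continuation method of Pınar and Chen for the ℓ₁ solution of a possibly inconsistent system $Ax\le b$ is considered. An elementary proof is given that, for every $A$ and $b$ and in exact arithmetic, the method stops with a primal–dual optimal pair after finitely many steps, inner Newton steps included. The proof uses no information about the solution sets of the smoothed problems, and it bounds the number of outer iterations explicitly. The method is taken with its warm starts, with a fixed reduction factor when the active equations are inconsistent, and with uniformly conditioned substitutes for singular Hessians. An exact line search is used wherever the original Newton step rule gives no step.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rows $a_1,\dots,a_m$, let $b\in\mathbb R^m$, and write $r(x)=Ax-b$. An ℓ₁ solution of the inequalities $Ax\le b$ is a solution of

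**[P]**
$$\min_x\; G(x)\equiv\sum_{i=1}^m\max\{0,r_i(x)\}.$$

Pınar & Chen (1999) replace $G$ by a Huber approximation $G_\gamma$, minimize it by a modified Newton method, and reduce $\gamma$ until an exact solution of **P** can be read off. Their main result (Theorem 10) is that this process is finite, whatever the rank of $A$.

Their proof rests on a study of the set $X_\gamma$ of minimizers of $G_\gamma$. The Frank–Wolfe theorem and quadratic programming duality give the existence of minimizers and a binary pattern common to all of them. This pattern is shown to be constant for small $\gamma$, and so is the whole family of extended patterns occurring in $X_\gamma$. It follows that the active equations are eventually consistent, after which the active set grows. Finiteness of the Newton method is not proved there; the reader is asked to adapt Madsen & Nielsen (1990).

The present paper dispenses with the study of $X_\gamma$. Active residuals lie in $[0,\gamma]$, whereas an inconsistent subsystem of $Ax=b$ has a residual bounded away from zero. Hence the active equations are consistent for small $\gamma$ *at every point*, minimizer or not. A parallel observation about small gradients disposes of the Newton method. Both loops then terminate for the same reason: a step either enlarges the active set or makes a fixed amount of progress. Only linear algebra, convexity and compactness are used.

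Several ingredients come from earlier work. The growth of the active set in Lemma 5 is the idea of Lemma 4 of Pınar & Chen (1999). Finite Newton methods of this kind go back to Han (1980) for least squares inequalities and to Madsen & Nielsen (1990) for Huber regression, and showing that active sets eventually grow is a familiar strategy for them. For the symmetric Huber function, Chen & Pınar (1998) removed the rank assumption from the Newton method, and Pınar (2004) gave a finite continuation method without such assumptions. These last two papers were available to us only in abstract, so our detailed comparison is with Pınar & Chen (1999). Taking the least of finitely many positive distances is a standard device; see Deng (2026) for a recent use. Our contribution is the short, complete argument and the bound that comes with it.

Section 2 fixes the notation, and Section 3 contains the two observations. Section 4 states the method, including the details that the original description leaves open, and proves that it terminates.

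## 2. The Huber problem and duality

Let $B=[0,1]^m$, and let $\|\cdot\|$ be the Euclidean norm. The dual of **P** is

**[D]**
$$\min\; b^Tw\quad\text{s.t.}\quad A^Tw=0,\quad w\in B.$$

**LEMMA 1** If $y$ is feasible for **D** and $G(z)=y^Tr(z)$, then $z$ solves **P** and $y$ solves **D**.

*Proof.* For every $x$ and every feasible $w$ we have $G(x)\ge w^Tr(x)=-b^Tw$. The pair $(z,y)$ gives equality. □

For $\gamma>0$, the Huber function $p(u,\gamma)$ equals $0$ for $u\le0$, $u^2/(2\gamma)$ for $0\le u\le\gamma$, and $u-\gamma/2$ for $u\ge\gamma$. Equivalently, it is the maximum of $\lambda u-\gamma\lambda^2/2$ over $0\le\lambda\le1$. The smoothed objective is therefore

$$G_\gamma(x)\equiv\sum_{i=1}^m p(r_i(x),\gamma)=\max_{w\in B}\Big\{w^Tr(x)-\frac\gamma2\|w\|^2\Big\}.\tag{1}$$

It is nonnegative, convex and continuously differentiable. The maximizer $y=y(x,\gamma)$ in (1) and the gradient are given by

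$$y_i=\min\{1,\max\{0,r_i(x)/\gamma\}\},\qquad G_\gamma'(x)=A^Ty.\tag{2}$$

Thus $x$ minimizes $G_\gamma$ if and only if $y(x,\gamma)$ is feasible for **D**. Expanding the quadratic in (1) about its maximizer, where the linear term is nonpositive on $B$, we also get

$$G_\gamma(x)\ge w^Tr(x)-\frac\gamma2\|w\|^2+\frac\gamma2\|w-y\|^2\qquad(w\in B).\tag{3}$$

The *active set* is

$$I=I(x,\gamma)=\{i\mid 0\le r_i(x)\le\gamma\}.$$

Note that $y_i=r_i(x)/\gamma$ for $i\in I$, and $y_i\in\{0,1\}$ for $i\notin I$. A subscript $I$ selects the rows indexed by $I$. An empty system of equations counts as consistent. With $g=G'_\gamma(x)$, the Newton system at $x$ is

$$Hh=-g,\qquad H=\gamma^{-1}A_I^TA_I.\tag{4}$$

## 3. Behaviour of the active set for small γ and small gradients

For each $J\subseteq\{1,\dots,m\}$ such that $A_Jz=b_J$ is inconsistent, $b_J$ has a positive distance in the maximum norm from the range of $A_J$. Let $\rho>0$ be the least of these finitely many distances, with $\rho=\infty$ if there are none.

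**LEMMA 2** If $0<\gamma<\rho$, then for every $x$ the system $A_Iz=b_I$ with $I=I(x,\gamma)$ is consistent.

*Proof.* We have $\|A_Ix-b_I\|_\infty\le\gamma<\rho$. □

**LEMMA 3** For each $\gamma>0$ there is an $\varepsilon>0$ with the following property. If $\|G'_\gamma(x)\|<\varepsilon$, then (4) is consistent, and every solution $h$ satisfies $I(x+h,\gamma)\supseteq I(x,\gamma)$.

*Proof.* With $y=y(x,\gamma)$ and $I=I(x,\gamma)$, put

$$K(x)=\{w\in B\mid w_i=y_i\text{ for }i\notin I,\ \ \gamma w_I+b_I\in\operatorname{range}A_I\}.$$

This set is compact and contains $y$. As $x$ varies, at most $3^m$ such sets occur. Choose $\varepsilon>0$ below every nonzero value of $\min_{w\in K(x)}\|A^Tw\|$.

If $\|A^Ty\|<\varepsilon$, then some $w\in K(x)$ has $A^Tw=0$. Write $\gamma(w_I-y_I)=A_Iv$. Then $Hv=A^T(w-y)=-g$, so (4) is consistent. Any solution $h$ has $A_Ih=A_Iv$. Hence $r_I(x+h)=\gamma w_I$, whose entries lie in $[0,\gamma]$. □

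## 4. The continuation method

The method starts from any $\gamma^0>0$ and any point. Each *iteration* minimizes $G_\gamma$ as in Section 4.1, and then either stops or reduces $\gamma$ as in Section 4.2.

### 4.1 Computing a minimizer of $G_\gamma$

Here $\gamma$ is fixed and is dropped from $y$ and $I$. While $g\ne0$, the modified Newton method chooses a direction $h$ and then a step.

*Direction.* If (4) is consistent, $h$ is its minimum norm solution. Otherwise $h$ is either $-M^{-1}g$, with $M$ symmetric positive definite, or the orthogonal projection of $-g$ on the null space of $H$. Pınar and Chen describe the first choice and implement the second. We take their "suitable" matrices $M$ to be ones whose condition numbers stay bounded during the run.

All these directions are nonzero and satisfy

$$-g^Th\ge c\,\|g\|\,\|h\|\tag{5}$$

for a constant $c>0$. For the minimum norm solution, $h$ lies in the range of $H$, so the ratio of the least positive to the largest eigenvalue of $H$ will serve, and only finitely many $H$ occur. The same ratio serves for $M$. For the projection, $-g^Th=\|h\|^2$ and $\|g\|\le\sqrt m\,\|A\|$. Moreover $h$ takes only finitely many values, since the projection annihilates $A_I^Ty_I$ and the other $y_i$ are $0$ or $1$.

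*Step.* The next point $x^+=x+th$ is found in one of two ways.

- *Line search:* $t$ is any minimizer of $G_\gamma(x+th)$. One exists, since this function of $t$ is bounded below and consists of finitely many quadratic pieces.
- *Kink step,* allowed when (4) is consistent: $t$ is the smallest number in $(0,1]$ with $I(x+th)\ne I(x)$, provided a smallest such number exists.

Pınar and Chen prescribe the kink step when (4) is singular and consistent. No such $t$ exists if the first change is an index leaving the active set, or if there is no change up to $x+h$, which is then a minimizer. In these cases the line search is used. The next lemma holds however the two kinds of step are mixed.

**LEMMA 4** For every $\gamma>0$ and every starting point, the modified Newton method reaches a minimizer of $G_\gamma$ in finitely many steps.

*Proof.* Take $\varepsilon$ from Lemma 3, and choose $0<\eta\le1$ with $\eta\|A\|<c\varepsilon$. We show that each step

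(a) ends at a minimizer, or

(b) strictly enlarges the active set without increasing $G_\gamma$, or

(c) lowers $G_\gamma$ by at least $\gamma\eta^2/2$.

This suffices: (c) can occur only finitely often because $G_\gamma\ge0$, and (b) can occur at most $m$ times in a row.

A kink step is of type (b). Indeed, for $0\le\tau<t$ the active set is unchanged, so $G'_\gamma(x+\tau h)=(1-\tau)g$ and $G_\gamma$ decreases. By continuity $I(x^+)\supseteq I(x)$, and the two sets differ.

For a line search, write $y=y(x)$ and $y^+=y(x^+)$. The slope at $x^+$ vanishes, that is, $(y^+)^TAh=0$. Hence $(y^+)^Tr(x)=(y^+)^Tr(x^+)$, and (3) with $w=y^+$ gives

$$G_\gamma(x)\ge G_\gamma(x^+)+\frac\gamma2\|y^+-y\|^2.$$

So (c) holds unless $\|y^+-y\|<\eta$, which we now assume. By (5),

$$c\|g\|\|h\|\le-g^Th=(y^+-y)^TAh\le\eta\|A\|\|h\|,$$

so $\|g\|<\varepsilon$. By Lemma 3, $h$ solves (4), and the indices in $I=I(x)$ are active at $x+h$. They are then active on the whole segment from $x$ to $x+h$. Consequently, for $0\le\tau\le1$,

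$$G'_\gamma(x+\tau h)=(1-\tau)g+\sum_{i\notin I}\Delta_i(\tau)\,a_i^T,\qquad \Delta_i(\tau)=y_i(x+\tau h)-y_i.\tag{6}$$

Since $y_i$ is a nondecreasing function of $r_i$, a nonzero $\Delta_i(\tau)$ satisfies $\Delta_i(\tau)\,a_ih>0$.

If $\Delta_i(1)=0$ for all $i\notin I$, then $x+h$ minimizes $G_\gamma$ by (6). So does $x^+$, and (a) holds.

Otherwise the slope along $h$ is positive at $\tau=1$ and negative at $\tau=0$. Thus $0<t<1$, and $I(x^+)\supseteq I$. The slope at $t$ is zero while $(1-t)g^Th<0$, so (6) gives an $i\notin I$ with $\Delta_i(t)\ne0$. As $y_i\in\{0,1\}$ and $|\Delta_i(t)|<\eta\le1$, we have $0<y_i^+<1$. This index has become active, and (b) holds. □

### 4.2 Reduction of γ and stopping criteria

Let $x$ be the computed minimizer of $G_\gamma$, with $y=y(x,\gamma)$ and $I=I(x,\gamma)$. If $Ax\le b$, the method returns $(x,0)$. Otherwise it takes any solution $d$ of the normal equations

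$$A_I^TA_Id=-\gamma^{-1}A_I^Tr_I(x)$$

and puts $z=x+\gamma d$. Then $A_I^Tr_I(z)=0$, so $z$ is a least squares solution of $A_Iz=b_I$.

*Case 1: $r_I(z)\ne0$.* Choose $\gamma_{\rm next}\in(0,\theta\gamma]$, where $0<\theta<1$ is fixed. (Pınar and Chen use $\theta=0.9$.) The next minimization may start anywhere.

*Case 2: $r_I(z)=0$.* For $i\notin I$ define the affine functions

$$f_i(\delta)=\begin{cases}-r_i(x+\delta d)&\text{if } r_i(x)<0,\\ r_i(x+\delta d)-(\gamma-\delta)&\text{if } r_i(x)>\gamma.\end{cases}$$

If $f_i(\gamma)\ge0$ for all $i\notin I$, the method returns $(z,y)$. This is the test $z\in\mathcal D(x)$ of Pınar and Chen. Otherwise let $\delta^*$ be the least positive zero of any $f_i$, and put

$$\gamma_{\rm next}=\gamma-\delta^*,\qquad x_{\rm next}=x+\delta^*d.$$

The next minimization starts at $x_{\rm next}$, as in their Lemma 4. (They list only the zeros below $1$; whenever that list is nonempty, its least element is $\delta^*$.)

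**LEMMA 5** In Case 2, either the method returns an optimal pair for **P** and **D**, or $0<\gamma_{\rm next}<\gamma$, the point $x_{\rm next}$ minimizes $G_{\gamma_{\rm next}}$, and $I(x_{\rm next},\gamma_{\rm next})\supsetneq I$.

*Proof.* If the method stops, then $r_i(z)=0$ on $I$. Outside $I$, we have $r_i(z)\le0$ where $y_i=0$, and $r_i(z)\ge0$ where $y_i=1$. Hence $G(z)=y^Tr(z)$, and Lemma 1 applies.

Otherwise all $f_i$ are positive at $0$ and one is negative at $\gamma$, so $0<\delta^*<\gamma$. Since $r_I(z)=0$,

$$r_I(x_{\rm next})/\gamma_{\rm next}=r_I(x)/\gamma.$$

Thus the indices in $I$ stay active and keep their values $y_i$. The other indices keep their values because $f_i(\delta^*)\ge0$, and one with $f_i(\delta^*)=0$ becomes active. Since $y$ is unchanged, $x_{\rm next}$ is a minimizer by (2). □

### 4.3 Finite termination

**THEOREM 1** Let $A$ and $b$ be arbitrary. In exact arithmetic, the continuation method of Sections 4.1 and 4.2 stops after finitely many Newton steps in all, and returns a primal–dual optimal pair. It makes at most $(m+1)(N+1)$ iterations, where $N$ is the number of integers $k\ge0$ with $\theta^k\gamma^0\ge\rho$.

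*Proof.* Each iteration is finite by Lemma 4, and a returned pair is optimal by Lemmas 1 and 5.

In Case 1 a least squares solution of $A_Iz=b_I$ has a nonzero residual. That system is then inconsistent, and $\gamma\ge\rho$ by Lemma 2. Since $\gamma$ never increases and each Case 1 multiplies it by at most $\theta$, Case 1 occurs at most $N$ times.

After a Case 2 reduction, the Newton method accepts $x_{\rm next}$ at once and the active set is strictly larger, by Lemma 5. So at most $m$ such reductions occur in a row. Counting the last iteration, the total is at most $N+m(N+1)+1$. □

The returned vector $y$ is also the least 2-norm solution of **D**. Indeed, by (1) it minimizes $b^Tw+\frac\gamma2\|w\|^2$ over the feasible set of **D**, and $b^Tw$ is constant on the optimal set.

The warm start in Case 2 cannot be omitted, even when $A$ has full column rank and $d$ has minimum norm.

**EXAMPLE** Take the inequalities $2x_1\le0$, $-x_1\le-1$ and $x_2-x_1\le0$. For $0<\gamma<4/5$, the point $(\gamma/4,\gamma/8)$ minimizes $G_\gamma$, with $y=(1/2,1,0)$ and $I=\{1\}$. The minimum norm choice $d=(-1/4,0)$ gives $z=(0,\gamma/8)$. Case 2 applies, the test fails, and $\delta^*=\gamma/2$. A solver that returned the minimizer $(\gamma/4,\gamma/8)$ for every $\gamma$ would therefore halve $\gamma$ for ever. From $x_{\rm next}=(\gamma/8,\gamma/8)$, on the other hand, the next iteration stops at the ℓ₁ solution $(0,0)$.
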